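# The Price of Partial Generalization: a Tight Loss Bound for Minimax-QS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Minimax-QS algorithm spreads each experience in a Markov game to similar states. It is known to reach the minimax values when the spreading dies out quickly. This paper asks how much reward is lost when the spreading is left on. Suppose that the optimal action values of similar states differ by at most $\varepsilon$. For every nontrivial similarity function and every discount factor $\gamma\ge 1/2$, we show that the worst-case loss per step is $\varepsilon(1+D/(1-\gamma))$, up to universal constants. Here $D$ is an explicit distance from the similarity function to the nearest hard partition of the states. The horizon-free guarantee known for state aggregation thus holds for no other similarity function, and this remains true without an opponent. We also prove that reading the value table through the similarity function restores a loss of at most $2\varepsilon$. Neither upper bound assumes that learning converges.

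**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Markov games, spreading, state aggregation, performance loss.

## 1. INTRODUCTION

A reinforcement learner can make better use of an experience by applying it to states that resemble the one visited. Ribeiro, Pegoraro and Costa [6] added such a spreading mechanism [7] to Littman's Minimax-Q [4]. They showed that the resulting algorithm, Minimax-QS, converges to the minimax values if the spreading decays as fast as the learning rate. In their experiments, constant spreading helped early but gave weaker long-run play against a random opponent.

This paper determines the long-run cost of constant spreading. Consider two similar states that share their experiences with weight $\tau$. The choice $\tau=0$ keeps them apart, and $\tau=1$ merges them. One would expect an intermediate weight to be a cautious compromise. We show that it can be worse than both extremes by an arbitrarily large factor. More generally, we find the order of the worst-case loss for every similarity function, and we show how to remove its dependence on the horizon.

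The closest work concerns hard state aggregation with approximation error $\varepsilon$. Van Roy [12] showed that fixed aggregation weights can lose order $\varepsilon/(1-\gamma)$ per step, whereas weights generated by the greedy policy itself lose only $O(\varepsilon)$. Dong, Van Roy and Zhou [1] obtained a horizon-free loss for optimistic Q-learning. Russo [8] obtained one for policy gradient, noting that his proof relies on the aggregation being hard. These are single-agent results. For games, Ishibashi, Abe and Iwasaki [2] bound the duality gap of aggregation with fixed weights.

For overlapping neighborhoods, convergence and value-error bounds are known under fixed weights or a fixed behavior policy [3], [9], [10], [13], [14]. They yield a loss per step of order $\varepsilon/(1-\gamma)$. To our knowledge, it was not known for which similarity functions a learner that follows its own estimates avoids this factor.

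## 2. MARKOV GAMES AND SPREADING

This section fixes the model and recalls the algorithm.

### 2.1 Markov Games

We consider finite, alternating, zero-sum games with discount factor $0<\gamma<1$, and write $H=1/(1-\gamma)$. In state $s$ the learner **A** chooses $a$ and the opponent **B** chooses $\bar a$. The triple $x=(s,a,\bar a)$ is called an *entry*. Player **A** receives $r(x)$, and the next state has law $P(\cdot|x)$. For a table $Q$, let

$$V_Q(s)=\max_a\min_{\bar a}Q(s,a,\bar a),\qquad (\mathrm TQ)(x)=r(x)+\gamma\sum_{s'}P(s'|x)V_Q(s').$$

The operator $\mathrm T$ is a $\gamma$-contraction in the maximum norm $\|\cdot\|$. Its fixed point is $Q^*$, and $V^*=V_{Q^*}$.

### 2.2 Minimax-QS

In the experiments of [6], experience is spread over the opponent's position while the rest of the state is held fixed. Accordingly, we write a state as $s=(i,y)\in I\times Y$, and call $i$ its *sheet* and $y$ its *position*. The available actions may depend on the sheet. A *slice* is the set of entries with a given $(i,a,\bar a)$.

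A *similarity function* is any map $g:Y\times Y\to[0,1]$ with $g(y,y)=1$. It need not be symmetric. It is *trivial* if it is the Kronecker delta. Taking a single sheet allows an arbitrary similarity between states.

Let $x_t=(i_t,y_t,a_t,\bar a_t)$ be the entry visited at time $t$, and let $V_t=V_{Q_t}$. Minimax-QS with constant spreading performs the update

$$Q_{t+1}(x)=Q_t(x)+\alpha_t\sigma_t(x)\,[\,r(x_t)+\gamma V_t(s_{t+1})-Q_t(x)\,],\tag{1}$$

where $\sigma_t(x)=g(y_t,z)$ for $x=(i_t,z,a_t,\bar a_t)$, and $\sigma_t(x)=0$ outside that slice.

A run is *admissible* if the following conditions hold, the last two with probability one.

- **(A1)** The rates $\alpha_t\in(0,1]$ are deterministic and nonincreasing, with $\sum_t\alpha_t^2<\infty$ and $t\alpha_t\to\infty$.
- **(A2)** For every entry $x$, $\sum_t\alpha_t\mathbf 1[x_t=x]=\infty$.
- **(A3)** The fraction of steps at which $a_t$ fails to maximize $\min_{\bar a}Q_t(s_t,\cdot,\bar a)$ tends to zero.

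Condition (A2) is the usual exploration requirement of Minimax-Q, and it involves both players. Subject to these conditions, the initial table is arbitrary and both players may use the whole history.

## 3. KEEPING THE SPREADING ON

Write $\operatorname{av}z_t=\limsup_N\frac1N\sum_{t<N}z_t$. The *loss* of a run is

$$L=\operatorname{av}\,[V^*(s_t)-Q^*(x_t)]=\operatorname{av}\,[(1-\gamma)V^*(s_t)-r(x_t)].$$

The two expressions agree almost surely, by the strong law for bounded martingale differences. Thus $L$ is the shortfall of the rewards actually collected from the per-step value of the game. A minimax policy has $L\le0$ against every opponent.

We say that $g$ is *$\varepsilon$-accurate* for a game if

$$|Q^*(i,y,a,\bar a)-Q^*(i,z,a,\bar a)|\le\varepsilon\quad\text{whenever } g(y,z)>0 .$$

The distance of $g$ from hard aggregation is

$$D=\min\Big\{1,\ \min_{\Pi}\ \max_{y\in Y}\ \sum_{C\in\Pi}\ \max_{z\in C}\big|g(y,z)-\mathbf 1[y\in C]\big|\Big\},\tag{2}$$

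where $\Pi$ ranges over the partitions of $Y$. We have $D=0$ exactly when $g$ is the indicator of an equivalence relation. For two positions that share experience with weight $\tau$, we have $D=\min(\tau,1-\tau)$.

We also study a variant with *matched reading*. Put $\phi(y,z)=g(y,z)/\sum_wg(y,w)$. The learner stores a table $U_t$, but chooses actions and computes $V_t$ from

$$Q_t(i,y,a,\bar a)=\sum_z\phi(y,z)\,U_t(i,z,a,\bar a).\tag{3}$$

It updates each entry $x=(i_t,z,a_t,\bar a_t)$ of the visited slice by

$$U_{t+1}(x)=U_t(x)+\alpha_t\phi(y_t,z)\,[\,r(x_t)+\gamma V_t(s_{t+1})-U_t(x)\,].\tag{4}$$

Averaging rules of this form are known for single agents [5], [10], [14]. Our contribution concerning them is the loss bound obtained when the same weights are used in (3) and (4).

## 4. LOSS OF MINIMAX-QS

The main result is the following. All bounds on $L$ hold with probability one.

**PROPOSITION 1.** *Let $g$ be any similarity function.*

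*(a) In every game for which $g$ is $\varepsilon$-accurate, every admissible run of Minimax-QS satisfies*

$$L\le\varepsilon\,(1+2DH).$$

*(b) Suppose that $g$ is nontrivial, and let $\varepsilon>0$ and $\gamma$ be given. There are a game with at most five sheets and a stationary opponent with the following properties. The function $g$ is $\varepsilon$-accurate, $\|r\|\le\varepsilon H$, admissible runs exist, and every admissible run satisfies*

$$L\ge\frac{\gamma^2}{500}\,\varepsilon\,(1+DH).$$

In words, the learner pays for the horizon in proportion to the distance of its similarity function from a partition. For two positions and any $0<\tau<1$, there is a game in which weight $0$ loses nothing, weight $1$ loses at most $\varepsilon$, and weight $\tau$ loses at least a multiple of $\min(\tau,1-\tau)\,\varepsilon H$. Taking $\varepsilon=1-\gamma\to0$ shows that, with rewards in $[-1,1]$, an arbitrarily accurate similarity can cause a constant loss.

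The next two propositions show that the horizon factor does not require an opponent, and that matched reading removes it.

**PROPOSITION 2.** *If $D>0$, there are constants $c_g,C_g>0$, depending only on $g$, with the following property. For all $\varepsilon>0$ and $H\ge C_g$, there is a single-agent problem with at most $C_g\log H$ sheets in which $g$ is $\varepsilon$-accurate, admissible runs exist, and every admissible run has $L\ge c_g\,\varepsilon H$.*

**PROPOSITION 3.** *In every game for which $g$ is $\varepsilon$-accurate, every admissible run with matched reading satisfies $L\le2\varepsilon$.*

### 4.1 Averages Along a Run

We first record two standard facts.

**LEMMA 1.** *(a) Let $Z_{t+1}=(1-\beta_t)Z_t+\beta_tb_t+\zeta_t$, where $\beta_t\in[0,1]$, $\sum\beta_t=\infty$, and $\sum\zeta_t$ converges. Then $\limsup|Z_t|\le\limsup|b_t|$.*

*(b) If $\Phi_t$ is bounded and (A1) holds, the averages of $(\Phi_t-\Phi_{t+1})/\alpha_t$ tend to zero.*

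*Proof.* (a) Let $R_t=\sum_{k\ge t}\zeta_k$, which tends to zero. Then $Z_t+R_t$ obeys the same recursion with $\zeta_t$ removed and $b_t$ replaced by $b_t+R_t$. Starting from any time, it is a convex combination of its starting value, whose weight tends to zero, and the later inputs $b_t+R_t$.

(b) Summation by parts bounds the $N$th average in absolute value by $2\sup|\Phi_t|/(N\alpha_{N-1})$. ∎

In both algorithms the updates are convex combinations, so the tables stay bounded by the larger of their initial norm and $H\|r\|$. In particular, $\|Q_{t+1}-Q_t\|=O(\alpha_t)$. Write the target as

$$r(x_t)+\gamma V_t(s_{t+1})=J_t+\eta_t,\qquad J_t=(\mathrm TQ_t)(x_t).$$

The $\eta_t$ are bounded martingale differences. Their averages tend to zero, and $\sum_t\alpha_t\sigma_t(x)\eta_t$ converges for each $x$. Let $E=\limsup\|Q_t-Q^*\|$.

The next lemma is the on-line form of a familiar value-error bound [3], [11].

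**LEMMA 2.** *In an admissible run of Minimax-QS with $\varepsilon$-accurate $g$, we have $E\le\varepsilon H$ and*

$$|J_t-Q_t(x)|\le2\varepsilon H+o(1)\quad\text{whenever }\sigma_t(x)>0.\tag{5}$$

*Proof.* If $\sigma_t(x)>0$, then $|J_t-Q^*(x)|\le\gamma\|Q_t-Q^*\|+\varepsilon$. Apply Lemma 1(a) to $Q_t(x)-Q^*(x)$ with $\beta_t=\alpha_t\sigma_t(x)$, taking $b_t=J_t-Q^*(x)$ when $\beta_t>0$ and $b_t=0$ otherwise. This gives $E\le\gamma E+\varepsilon$. The left side of (5) is then at most $\varepsilon+(1+\gamma)\varepsilon H+o(1)=2\varepsilon H+o(1)$. ∎

The following lemma adapts Van Roy's invariant-distribution argument [12] to a single trajectory of a game.

**LEMMA 3.** *In an admissible run of either algorithm,*

$$L\le(1-\gamma)E+\operatorname{av}\,[Q_t(x_t)-J_t].$$

*Proof.* With $u_t=V_t-V^*$, we have

$$V^*(s_t)-Q^*(x_t)=[V_t(s_t)-Q_t(x_t)]+[Q_t(x_t)-J_t]+\Big[\gamma\sum_{s'}P(s'|x_t)u_t(s')-u_t(s_t)\Big].$$

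The first bracket is bounded. It is nonpositive whenever **A** is greedy, whatever **B** does, so its $\operatorname{av}$ is at most zero by (A3).

In the third bracket, the martingale strong law lets us replace the sum by $u_t(s_{t+1})$ without changing long-run averages. Since $\|u_{t+1}-u_t\|\to0$, we may replace this by $u_{t+1}(s_{t+1})$, and then shift the index. What remains is $-(1-\gamma)u_t(s_t)\le(1-\gamma)E+o(1)$. ∎

### 4.2 A Proof of the Upper Bounds

*Proof of Proposition 1(a).* By Lemmas 2 and 3, it suffices to show that

$$\operatorname{av}\,[Q_t(x_t)-J_t]\le2D\varepsilon H.\tag{6}$$

For $D=1$ this follows from (5). Otherwise, let $\Pi$ attain the minimum in (2). A *block* is the set of entries of one slice whose positions lie in one class of $\Pi$. For a block $B$, put

$$\chi_t^B=\mathbf 1[x_t\in B],\qquad h_t^B=\max_{x\in B}|\sigma_t(x)-\chi_t^B|.$$

Then $\sum_B\chi_t^B=1$ and $\sum_Bh_t^B\le D$.

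Remove the noise by setting $Q'_t(x)=Q_t(x)+\sum_{k\ge t}\alpha_k\sigma_k(x)\eta_k$, so that $Q'_t-Q_t\to0$. For $x\in B$, equation (1) becomes

$$Q'_{t+1}(x)=(1-\alpha_t\chi^B_t)Q'_t(x)+\alpha_t\chi^B_tJ_t+\alpha_t(\sigma_t(x)-\chi^B_t)(J_t-Q_t(x))+o(\alpha_t).$$

If $\sigma_t(x)\ne\chi_t^B$, then $\sigma_t(x)>0$, because $\chi^B_t=1$ implies $\sigma_t(x)\ge1-D$. Hence (5) applies to the third term. Taking the maximum over $x\in B$, the bounded sequence $\Phi_t^B=\max_{x\in B}Q'_t(x)$ satisfies

$$\Phi^B_{t+1}\le\Phi^B_t+\alpha_t\big[\chi^B_t(J_t-\Phi^B_t)+2\varepsilon H\,h^B_t+o(1)\big].$$

When $\chi_t^B=1$, we have $Q_t(x_t)\le\Phi_t^B+o(1)$. Therefore

$$\chi^B_t\,[Q_t(x_t)-J_t]\le\frac{\Phi^B_t-\Phi^B_{t+1}}{\alpha_t}+2\varepsilon H\,h^B_t+o(1).$$

Summing over blocks and applying Lemma 1(b) gives (6). ∎

*Proof of Proposition 3.* Since $\phi(y,y)\ge1/|Y|$, the argument of Lemma 2 applies to (4). It gives $\limsup\|U_t-Q^*\|\le\varepsilon+\gamma E$. By (3) and accuracy, $\|Q_t-Q^*\|\le\varepsilon+\|U_t-Q^*\|$. Hence $E\le2\varepsilon H$.

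Let $\Phi_t=\sum_xU_t(x)$. Summing (4) over $z$ and using (3), we obtain

$$\Phi_{t+1}-\Phi_t=\alpha_t\,[J_t+\eta_t-Q_t(x_t)].$$

By Lemma 1(b), the averages of $Q_t(x_t)-J_t$ tend to zero. Lemma 3 now gives $L\le2\varepsilon$. ∎

### 4.3 How Spreading Distorts Frequencies

Suppose that the positions of a slice are visited with nonnegative weights $m$. For $m(y)>0$, define

$$n(y)=\sum_wm(w)g(w,y),\qquad K_m(y,z)=\frac{m(z)g(z,y)}{n(y)}.$$

Thus $K_m(y,z)$ is the share of the estimate at $y$ that comes from experience at $z$. The total influence of position $z$ is

$$\tilde m(z)=\sum_{y:\,m(y)>0}m(y)K_m(y,z).$$

The vectors $m$ and $\tilde m$ have the same total mass. The map $m\mapsto\tilde m$ is homogeneous. It is also continuous, because the term indexed by $y$ is at most $m(y)$. Let

$$\kappa=\max\{m(W)-\tilde m(W):\ m\text{ a probability vector},\ W\subseteq Y\}.$$

This maximum can be approached with strictly positive $m$. For any weights and any $y$,

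$$\tilde m(y)-m(y)\le\kappa\,m(Y).\tag{7}$$

The next lemma shows that a similarity function that distorts little must be close to a partition, with a constant independent of $|Y|$.

**LEMMA 4.** $D\le100\,\kappa$.

*Proof.* Since $D\le1$, we may assume that $\kappa<1/100$. Put $\rho=27\kappa$, so that $1/3-\rho>1/16$.

*Pairs.* Let $y\ne z$ be labeled so that $p=g(y,z)\ge q=g(z,y)$. Put weight $2$ on $y$ and weight $1$ on $z$. By (7),

$$3\kappa\ge\frac{2p}{1+2p}-\frac{2q}{2+q}=\frac{2p(1-q)+2(p-q)}{(1+2p)(2+q)}\ge\frac{\min(p,1-q)}9,$$

where we used $\max(p,1-q)\ge1/2$. Thus $p$ and $q$ are either both at most $\rho$ or both at least $1-\rho$. Write $y\sim z$ in the second case, and also when $y=z$.

*Transitivity.* Suppose that $w\sim y\sim z$ but $w\not\sim z$. Put unit weights on these three positions. Then $K_m(y,y)\ge1/3$, and both $K_m(w,y)$ and $K_m(z,y)$ are at least $(1-\rho)/2$. Inequality (7) gives $3\kappa\ge1/3-\rho>1/16$, a contradiction. Hence $\sim$ defines a partition $\Pi$.

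*Leakage between classes.* Let $Z$ be a nonempty set that meets each class at most once, and put

$$\theta=\max_{y\in Z}\sum_{z\in Z\setminus\{y\}}g(y,z).$$

We prove that $\theta\le32\kappa$ by induction on $|Z|$. There is nothing to prove if $\theta=0$. Otherwise, let $y$ attain the maximum. Deleting another point of $Z$ and applying the induction hypothesis gives $\theta\le32\kappa+\rho<1$.

Put $m(z)=g(y,z)$ on $Z$ and $m=0$ elsewhere. Let $Z'$ be the support of $m$ with $y$ removed. Then

$$m(Y)=1+\theta\le2,\qquad n(y)\le1+\rho\theta,\qquad\sum_{z\in Z'}n(z)\le\theta+\theta(1+\theta)\le3\theta .$$

By the Cauchy–Schwarz inequality,

$$\tilde m(y)=\frac1{n(y)}+\sum_{z\in Z'}\frac{m(z)^2}{n(z)}\ge1-\rho\theta+\frac\theta3\ge1+\frac\theta{16}.$$

Now (7) gives $\theta\le32\kappa$, completing the induction.

Finally, fix $y$ in (2). Its own class contributes at most $\rho$. Choosing a maximizing position from every other class shows that those classes contribute at most $32\kappa$ in total. Hence $D\le59\kappa$. ∎

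Our examples use two kinds of sheet.

- A sheet is *flat* if its rewards and transition laws do not depend on the position.
- A sheet $i$ is a *lottery with law $m$* if it has a single action pair and $y_t$ has law $m$, given the history up to $s_{t-1}$ and the event $i_t=i$. Here $m$ is a strictly positive probability vector.

Define $\tilde{\mathrm T}Q=\mathrm TQ$ on flat sheets. On a lottery with law $m$, define

$$(\tilde{\mathrm T}Q)(i,y)=\sum_zK_m(y,z)(\mathrm TQ)(i,z).$$

This operator is a $\gamma$-contraction. Let $\tilde Q$ be its fixed point. Limits of this kind are familiar under a fixed behavior policy [10], [13]. In our examples the limit does not depend on the learner's behavior.

**LEMMA 5.** *If every sheet is flat or a lottery, then (A1) and (A2) imply that $Q_t\to\tilde Q$ almost surely.*

*Proof.* We claim that every entry $x$ satisfies

$$Q_{t+1}(x)=(1-\beta_t)Q_t(x)+\beta_t(\tilde{\mathrm T}Q_t)(x)+\zeta_t,$$

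with $\beta_t$ and $\zeta_t$ as in Lemma 1(a). On a flat sheet, this is (1) with $\beta_t=\alpha_t\sigma_t(x)$.

For a lottery entry $x=(i,y)$, put $F(Q,z)=g(z,y)[(\mathrm TQ)(i,z)-Q(x)]$. Apart from the term $\alpha_t\sigma_t(x)\eta_t$, the increment of $Q_t(x)$ is $\alpha_t\mathbf 1[i_t=i]F(Q_t,y_t)$. The variables

$$\mathbf 1[i_t=i]\Big(F(Q_{t-1},y_t)-\sum_zm(z)F(Q_{t-1},z)\Big)$$

are bounded martingale differences, so their sum with weights $\alpha_t$ converges. Replacing $Q_{t-1}$ by $Q_t$ changes the weighted terms by $O(\alpha_t\alpha_{t-1})$, which is summable. Since $\sum_zm(z)F(Q,z)=n(y)[(\tilde{\mathrm T}Q)(x)-Q(x)]$, the claim holds with $\beta_t=\alpha_t\mathbf 1[i_t=i]\,n(y)$.

Lemma 1(a) now gives $\limsup\|Q_t-\tilde Q\|\le\gamma\limsup\|Q_t-\tilde Q\|$, so this limit is zero. ∎

Let $\tilde v(i)$ denote the common value of $V_{\tilde Q}$ on a flat sheet, or its $m$-average on a lottery. In the second case,

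$$\tilde v(i)=\sum_z\tilde m(z)\,(\mathrm T\tilde Q)(i,z).\tag{8}$$

The learner therefore values a lottery as if its odds were $\tilde m$, although the outcomes it observes have law $m$.

### 4.4 A Proof of the Lower Bound

We prove Proposition 1(b) in four steps. The idea is to make the learner bet repeatedly at the wrong odds, for stakes of order $\varepsilon H$.

*Step 1: the game.* Fix a strictly positive probability vector $m$ and a nonempty set $W\subseteq Y$. Put $p=m(W)$ and $q=\tilde m(W)$.

Since $g$ is nontrivial, some position $y_0$ has $g(z,y_0)>0$ for a position $z\ne y_0$. Choose a second strictly positive probability vector $m'$, and put $\lambda=1-K_{m'}(y_0,y_0)>0$. By making $m'(y_0)$ small, we can bring $\lambda$ arbitrarily close to $1$. Fix a stake

$$0<b<\frac{\gamma^2\lambda\varepsilon}{1-\gamma^2}.$$

The game is as follows.

| Sheet | Chooser | Action | Reward to **A** | Next sheet |
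|---|---|---|---|---|
| Draw | none | | $0$ | Toll if $y\in W$, otherwise Gift |
| Toll | **A** | pay | $-(1-\gamma^2q)b$ | Draw |
| | | refuse | $0$ | Hub |
| Gift | **B** | give | $\gamma^2qb$ | Draw |
| | | wait | $0$ | Gift |
| Hub | **B** | release | $0$ | Draw |
| | | pick $z\in Y$ | $\varepsilon\mathbf 1[z\ne y_0]$ | Pit, at position $z$ |
| Pit | none | | $-\varepsilon\mathbf 1[y\ne y_0]$ | Hub |

Draw is always entered at a fresh position with law $m$. Toll, Gift and Hub are entered at a fresh uniform position. If $W=Y$, Gift is omitted. All rewards have absolute value at most $\varepsilon H$.

At Gift, the opponent waits with a small probability $\omega>0$. At Hub, it releases with probability $1/2$, and otherwise picks $z$ with law $m'$. Thus Draw and Pit are lotteries with laws $m$ and $m'$, and the other sheets are flat.

Admissible runs exist. Let **A** be greedy, except that it acts uniformly at random with probability $\xi_t$, where $\xi_t\downarrow0$ and $\sum\alpha_t\xi_t=\infty$. From any history, any entry can be reached within a bounded number $k$ of steps using at most one prescribed choice of **A**. The conditional probability of reaching it is at least a constant times $\xi_{t+k}$. The conditional Borel–Cantelli lemma, in its form for bounded nonnegative variables, gives (A2). Condition (A3) follows from $\xi_t\to0$.

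*Step 2: the true values.* Substitution in the Bellman equation shows that $V^*(\text{Pit},y)=-\varepsilon\mathbf 1[y\ne y_0]$ and that $V^*=0$ elsewhere. Hence $Q^*$ varies by $\varepsilon$ on Pit and is constant on every other slice, so $g$ is $\varepsilon$-accurate. Refusing the toll is optimal.

*Step 3: the learned values.* We have $\tilde Q(\text{Pit},y_0)=-\lambda\varepsilon+\gamma\tilde v(\text{Hub})$. Since **B** may pick $y_0$, we also have $\tilde v(\text{Hub})\le\gamma\tilde Q(\text{Pit},y_0)$. The learned value of refusing is therefore

$$\gamma\tilde v(\text{Hub})\le-\frac{\gamma^2\lambda\varepsilon}{1-\gamma^2}<-b.$$

By (8), the remaining values satisfy

$$\begin{aligned}
\tilde v(\text{Draw})&=\gamma\,[\,q\,\tilde v(\text{Toll})+(1-q)\,\tilde v(\text{Gift})\,],\\
\tilde v(\text{Toll})&=\max\{-(1-\gamma^2q)b+\gamma\tilde v(\text{Draw}),\ \gamma\tilde v(\text{Hub})\},\\
\tilde v(\text{Gift})&=\min\{\gamma^2qb+\gamma\tilde v(\text{Draw}),\ \gamma\tilde v(\text{Gift})\}.
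\end{aligned}$$

For fixed $\tilde v(\text{Hub})$ this system is a contraction. Its unique solution is

$$\tilde v(\text{Draw})=-\gamma qb,\qquad\tilde v(\text{Toll})=-b,\qquad\tilde v(\text{Gift})=0.$$

Paying is thus strictly better than refusing according to $\tilde Q$. By Lemma 5, it is eventually the only greedy action at Toll.

*Step 4: the loss.* By (A3), there are $o(N)$ refusals in $N$ steps. The excursions through Hub and Pit have independent, identically distributed lengths with finite mean, so they occupy $o(N)$ steps.

A round from Draw back to Draw, with **A** paying whenever asked, has mean length $1+p+(1-p)/(1-\omega)$. Its mean total of $V^*(s_t)-Q^*(x_t)$ is

$$p(1-\gamma^2q)b-(1-p)\gamma^2qb=(p-\gamma^2q)\,b .$$

By the strong law, $L$ is the mean total divided by the mean length. Taking $\omega$ near $0$, $\lambda$ near $1$ and $b$ near its upper limit, we can bring $L$ arbitrarily close to

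$$\frac{\gamma^2\varepsilon}{2}\cdot\frac{p-\gamma^2q}{1-\gamma^2}.\tag{9}$$

For $W=Y$ the second factor equals $1$. If $D>0$, we may instead let $p-q$ approach $\kappa$. By Lemma 4, the second factor then has a limit of at least $\kappa/(1-\gamma^2)\ge DH/200$. Finally,

$$\frac12\max\Big\{1,\frac{DH}{200}\Big\}\ge\frac{1+DH}{402}>\frac{1+DH}{500},$$

which proves Proposition 1(b). ∎

### 4.5 Learning Without an Opponent

*Proof of Proposition 2.* Choose a strictly positive probability vector $m$ and a set $W$ such that

$$2\theta:=m(W)-\tilde m(W)\ge\kappa/2 .$$

Then $D/400\le\theta\le1/2$. Take $H$ large enough that $\gamma\theta^2H\ge4$, and put

$$c=\tfrac12\gamma\theta^2\varepsilon H\ge2\varepsilon,\qquad\ell=\Big\lceil\frac{\log 3H}{2\theta}\Big\rceil .$$

The sheets are $0,1,\dots,\ell$, and at every step the position is drawn afresh from $m$. On sheet $0$ the agent either *waits*, receiving $0$ and staying there, or *buys*, paying $c$ and moving to sheet $1$. On a sheet $j\ge1$ it has one action and receives $\theta\varepsilon$. It then moves to sheet $\min(j+1,\ell)$ with probability

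$$u(y)=\frac12+\frac12\Big(\frac{m(W)+\tilde m(W)}2-\mathbf 1[y\in W]\Big),$$

and to sheet $j-1$ otherwise. The mean of $u$ is $(1-\theta)/2$ under $m$ and $(1+\theta)/2$ under $\tilde m$. Thus the agent drifts down, but values its prospects as if it drifted up. Sheet $0$ is flat, the others are lotteries, and admissible runs exist as in Step 1 above.

*True values.* Let $v_j$ be the $m$-average of the value on sheet $j$ under the policy that always waits. Then $v_0=0$ and $0\le v_j\le\theta\varepsilon H$. The drift is at most $-\theta$ on every positive sheet, so the time $N_j$ needed to descend from $j$ to $j-1$ has mean at most $1/\theta$. Hence

$$v_j-v_{j-1}=\mathbb E[1-\gamma^{N_j}]\,(\theta\varepsilon H-v_{j-1})\in[0,\varepsilon].$$

Buying has value $-c+\gamma v_1\le-c/2$, so waiting is optimal. The function $u$ varies by $1/2$, and the values of the two successor sheets differ by at most $2\varepsilon$. Therefore $g$ is $\varepsilon$-accurate.

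*Learned values.* Suppose that waiting is greedy for $\tilde Q$, so that $\tilde v(0)=0$. By (8), the numbers $f_j=1-\tilde v(j)/(\theta\varepsilon H)$ satisfy $f_0=1$ and

$$f_j=\gamma\Big[\frac{1+\theta}2f_{\min(j+1,\ell)}+\frac{1-\theta}2f_{j-1}\Big],\qquad1\le j\le\ell.\tag{10}$$

Let $\nu=(1-\theta)/(1+\theta)\le e^{-2\theta}$, so that $\nu^\ell\le(1-\gamma)/3$. The sequence $\nu^j+\theta/3$ exceeds $1$ at $j=0$, and it satisfies (10) with $\ge$ in place of $=$. Indeed, for $j<\ell$ the bracket equals $\nu^j+\theta/3$, and for $j=\ell$ we have

$$\gamma\,[(1+\theta)\nu^\ell+\theta/3]\le\nu^\ell+\theta/3 .$$

Since (10) is a monotone contraction, it follows that $f_1\le\nu+\theta/3\le1-\theta$. The learned value of buying is then at least $-c+\gamma\theta^2\varepsilon H=c>0$, contradicting $\tilde v(0)=0$.

By Lemma 5, buying is eventually the only greedy action. Sheet $0$ has frequency at least $1/(1+1/\theta)\ge2\theta/3$, and each purchase loses at least $c/2$. No step has negative loss. By (A3),

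$$L\ge\frac{\theta c}{3}=\frac{\gamma\theta^3}{6}\,\varepsilon H .$$

Our condition on $H$ forces $\gamma\ge1/2$, so we may take $c_g=\theta^3/12$. ∎

In this example, the limiting visit frequencies are the invariant distribution of the greedy policy. This is the condition under which [12] proves a horizon-free loss for hard aggregation.

## 5. THE SOCCER SIMILARITY FUNCTION

We now evaluate the bounds for the similarity function of [6]. Let $Y$ be the $4\times5$ board, disregarding the fact that **A** occupies one square. Let $g(y,z)=\tau^d$, where $d$ is the number of moves from $y$ to $z$, and set $g$ to zero beyond chessboard distance $1$ or $2$.

Opposite corners have similarity zero, so the partition with one class scores $1$ in (2). Every other partition separates two adjacent squares and scores at least $\tau$. The partition into singletons scores at most $19\tau$. Thus $\tau\le D\le19\tau$, and for $0<\tau\le1$ and $\gamma\ge1/2$ the worst-case loss is

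$$\Theta\Big(\varepsilon+\frac{\tau\,\varepsilon}{1-\gamma}\Big).$$

This similarity function matches the guarantee of aggregation, up to a constant, exactly when $\tau=O(1-\gamma)$.

Formula (9) gives better constants in particular cases. Take $\tau=0.7$ and chessboard distance $1$. Let $m$ approach the law with mass $1/2$ on an interior square and mass $1/8$ on each of its four diagonal neighbors, and let $W$ consist of those neighbors. In the limit, $p=1/2$ and

$$q=\frac12\Big(\frac{0.49}{1.49}+\frac1{2.96}\Big)\approx0.333 .$$

The resulting losses per step are as follows.

| $\gamma$ | Minimax-QS, by (9) | Hard aggregation | Matched reading |
|---|---|---|---|
| $0.9$ | $\approx0.49\,\varepsilon$ | $\le\varepsilon$ | $\le2\varepsilon$ |
| $0.99$ | $\approx4.3\,\varepsilon$ | $\le\varepsilon$ | $\le2\varepsilon$ |
| $0.999$ | $\approx42\,\varepsilon$ | $\le\varepsilon$ | $\le2\varepsilon$ |

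These numbers are calculated for the game of Section 4.4. They are not simulations of soccer, and we do not claim that this mechanism explains the experiments of [6], which used $\gamma=0.9$.

## 6. CONCLUSION

We have determined, up to universal constants, the worst-case loss of Minimax-QS for every constant similarity function. The loss is independent of the horizon exactly for hard partitions. Any other similarity function distorts the frequencies of some outcomes, and this distortion can turn a small error in similarity into a large loss of reward. Reading the table with the same weights that write it removes the horizon factor while keeping graded, overlapping neighborhoods.

All of these results are asymptotic, and finite-time bounds remain to be found. For a single agent we have settled the dependence on the horizon but not on $D$: the coefficient of $\varepsilon H$ lies between multiples of $D^3$ and $D$.
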